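\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\epsilon}
\newcommand{\wb}{\overline w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\beside}{\textsc{Beside}}
\DeclareMathOperator{\tr}{tr}

\title{The Price of a Single Safety Constraint in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
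\maketitle

\begin{abstract}
Given arms $\X\subset\R^d$, the \beside{} algorithm of Camilleri et al.\ finds an $\eps$-good, $\eps$-safe arm with about $d\log|\X|/\eps^2$ samples. Without constraints, adaptive learners can beat this rate by a polynomial factor on arm sets where no fixed design can. We show that one linear constraint removes this advantage. We prove a lower bound for every finite arm set. For symmetric, polynomially separated arm sets, it shows that the rate of \beside{} is optimal up to logarithms among all learners exactly when it is optimal among fixed designs. The proof uses the constraint as a hash function. We also determine the largest factor by which one constraint can increase the sample complexity of an arm set: it is $\Theta(1+\sqrt{d/\log(1/\delta)})$. If the learner may return a mixture of arms, one constraint costs only logarithmic factors, and at constant confidence $m\le\sqrt d$ constraints cost a factor $\widetilde\Theta(m)$ in the worst case.
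\end{abstract}

\section{Introduction}

A learner choosing among many structured decisions is rarely free to take whichever scores highest. Consider assigning $n$ advertisements to $n$ slots, where a trial reveals only noisy totals of revenue and spend. The advertiser wants the best assignment that stays within budget. The application dictates the set of decisions, so the relevant question is how many trials the budget adds \emph{for this set}.

Camilleri et al.~\cite{camilleri} model such problems as best-arm identification in linear bandits with $m$ linear safety constraints. Their algorithm \beside{} uses $\widetilde O(d\log(m|\X|/\delta)/\eps^2)$ samples \cite[Corollary 2]{camilleri}. The hardest arm sets need $d^2/\eps^2$ samples even without constraints \cite{wagenmaker}, and they conclude that safety adds no difficulty in the worst case.

That comparison maximizes over arm sets on both sides. It does not say whether the factor $\log|\X|$, which is often polynomial in $d$, can be removed on a given arm set. Without constraints it sometimes can. Maiti, Xu and Jamieson~\cite{maiti} found an arm set on which adaptive sampling beats every fixed design by a polynomial factor. For a general arm set, the best lower bound against adaptive learners that we know of is their $\Omega(d\log(1/\delta)/\eps^2)$.

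We show that a single constraint brings back the factor $\log|\X|$ on a broad class of arm sets, including a discretization of theirs (Theorem~\ref{thm:main}). We then find the worst-case price of a constraint up to an absolute constant (Theorem~\ref{thm:price}), and show how it changes when the final decision may be randomized (Theorem~\ref{thm:mix}).

\subsection{Minimax Complexity with Safety Constraints}

Let $\X$ be a finite set spanning $\R^d$, with $d\ge2$. An instance consists of unknown vectors $\theta,\mu_1,\dots,\mu_m$ and a threshold $\gamma$, which is given to the learner. Pulling $x\in\X$ reveals $\ip{x}{\theta}$ and every $\ip{x}{\mu_i}$, each with independent standard Gaussian noise. An arm $z$ is \emph{safe} if $\ip z{\mu_i}\le\gamma$ for all $i$. Unsafe arms may be pulled. Writing $\mathrm{OPT}$ for the largest reward of a safe arm, we call $z\in\X$ \emph{correct} if
\[
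\ip z\theta\ge \mathrm{OPT}-\eps\qquad\text{and}\qquad \ip z{\mu_i}\le\gamma+\eps\quad\text{for all } i .
\]

\begin{definition}[Minimax Complexity]
$N_m(\X,\eps,\delta)$ is the least $N$ such that some adaptive learner makes at most $N$ pulls and, on every instance with a safe arm, returns a correct arm with probability at least $1-\delta$. The unconstrained problem is the case $m=0$.
\end{definition}

A guarantee of the form in \cite{camilleri}, where correctness and a sample bound hold together with probability $1-\delta$, bounds $N_m$ by truncation. Vacuous constraints show that $N_m\ge N_0$. As in \cite{maiti}, we put no norm bound on the parameters, so $N_m$ is invariant under invertible linear maps of $\X$. Remark~\ref{rem:norm} covers bounded parameters.

\paragraph{Mathematical Notation.}
Throughout, $\delta\le1/10$ and $L=\log(1/\delta)$. The letters $c,C$ denote positive absolute constants, $|\cdot|$ is the Euclidean norm, and $\cN$ is the standard Gaussian law. For a distribution $\lambda$ on $\X$, let $A(\lambda)=\sum_x\lambda_xxx^\top$. By the Kiefer--Wolfowitz theorem, a linear map puts $\X$ in \emph{standard position}: every arm has $|x|\le1$, and some design $\lambda_G$ has $A(\lambda_G)=I/d$. Let $\Delta$ be the least distance between two arms in this position, and put $\Lambda=\log(3d/\Delta)$. For arm sets of $0/1$ vectors, $\Delta\ge1/\sqrt d$ and so $\Lambda=O(\log d)$.

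\section{Lower Bounds for Safe Best-Arm Identification}

\subsection{The Hard Instances}

Our instances are knapsack problems. For a Gaussian vector $a$ and a very large $M$, we take
\begin{equation}\label{eq:instance}
\mu=Ma,\qquad \gamma=M\beta,\qquad \theta=Ma+\sigma h .
\end{equation}
The reward pushes $\ip az$ up and the constraint caps it at $\beta$, so only arms in a very thin slab compete. The slab acts as one bucket of a hash function. We place it over a hidden arm $x$ and give $h$ a weak correlation with $x$. The slab contains exponentially many arms, but $x$ is the only correct one.

The difficulty is that the learner may tailor its measurements to the slab, and a slab has too little randomness for a union bound over learners. The proof has three steps.

\paragraph{Step 1:} We couple $x$ with $h$ so that $h$ is nearly Gaussian and no single measurement is informative about $x$.

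\paragraph{Step 2:} We show that if $\beta$ reveals $\ip ax$ only to polynomial precision, then an adaptive learner gathers little information about $x$.

\paragraph{Step 3:} We show that the remaining digits of $\beta$ are almost invisible to low-degree polynomials. Analytic continuation extends this to the likelihood ratio of an arbitrary learner.

\subsection{Main Result}

The complexity of fixed designs is governed by a Gaussian width \cite{katz,maiti}. We also need a variant in which the maximizing arm is required to be uniformly distributed.

\begin{definition}[Width and Uniform Width]
With $g\sim\cN$, and infima over designs for which $A(\lambda)$ is invertible, let
\[
w(\X)=\inf_\lambda\ \E\max_{x\in\X}\ip{x}{A(\lambda)^{-1/2}g},\qquad
\wb(\X)=\inf_\lambda\ \max_{(x,g)}\ \E\ip{x}{A(\lambda)^{-1/2}g}.
\]
The last maximum is over all couplings of $g$ with a uniformly random arm $x$. Put
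\[
\kappa=\frac{\wb(\X)^2}{d\log|\X|}.
\]
\end{definition}

The design $\lambda_G$ shows that $\wb^2\le w^2\le2d\log|\X|$. Thus $\kappa\le2$, and $\kappa$ measures how tight the union bound over arms is.

\begin{theorem}\label{thm:main}
For every finite spanning $\X\subset\R^d$, every $m\ge1$ and every $\eps>0$,
\[
N_m(\X,\eps,\delta)\ \ge\ \frac{c\,\kappa^{14}}{\Lambda^7}\cdot\frac{d\log|\X|}{\eps^2}.
\]
This holds even if the constraints are revealed to the learner.
\end{theorem}

We have not optimized the exponents. The theorem is aimed at the regime where $1/\kappa$ and $\Lambda$ are polylogarithmic in $d$. There it matches the upper bound of \beside{} up to logarithmic factors.

Call $\X$ \emph{symmetric} if a group of linear maps acts transitively on it. For such sets the two widths agree.

\begin{corollary}\label{cor:sym}
If $\X$ is symmetric, then $\wb(\X)=w(\X)$ and the uniform design attains both. For $\eps\le1/\sqrt d$,
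\[
\frac{c\,\kappa^{14}}{\Lambda^7}\ \le\ \frac{N_1(\X,\eps,1/10)}{d\log|\X|/\eps^2}\ \le\ C\kappa .
\]
\end{corollary}

The upper bound comes from a fixed design. So on symmetric arm sets with $\Delta\ge1/\mathrm{poly}(d)$, an adaptive learner can improve on $d\log|\X|/\eps^2$ by more than polylogarithmic factors only if a fixed design can.

\begin{example}[Assignment Under a Budget]
Let $\X$ be the $n\times n$ permutation matrices, which span a space of dimension $d=(n-1)^2+1$. The uniform design has $A=I/(n-1)$ on matrices whose rows and columns sum to zero. Hence $w=\sqrt{n-1}\;\E\max_\pi\sum_ig_{i\pi(i)}$, and greedy matching gives $w^2\ge cn^3\log n$. Thus $\kappa\ge c$, and assignment under one budget has minimax complexity $\widetilde\Theta(n^3/\eps^2)$.
\end{example}

Theorem~\ref{thm:main} is false for $m=0$, so the constraint is essential.

\begin{proposition}\label{prop:spheres}
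For every square $d\ge4$ there is a finite set $\X$ of unit vectors in $\R^d$, with $\kappa\ge c/\log d$ and $\Lambda\le C\log d$, such that for all $\eps\le1/\sqrt d$,
\[
N_0(\X,\eps,1/10)\le\frac{Cd}{\eps^2},\qquad N_1(\X,\eps,1/10)\ge\frac{c\,d^{3/2}}{\eps^2\log^{20}d}.
\]
\end{proposition}

\subsection{The Worst-Case Price of Safety}

A different construction removes the logarithms from Proposition~\ref{prop:spheres}, and no arm set gives a larger gap.

\begin{theorem}\label{thm:price}
Let $\eps\le1/\sqrt d$ and $1\le m\le e^{\sqrt{dL}}$. With the supremum over finite arm sets of dimension at most $d$,
\[
c\Big(1+\sqrt{d/L}\Big)\ \le\ \sup_\X\frac{N_m(\X,\eps,\delta)}{N_0(\X,\eps,\delta)}\ \le\ C\Big(1+\sqrt{d/L}\Big).
\]
\end{theorem}

In the worst case the first constraint incurs the whole price. The next $e^{\sqrt d}$ change it only by a constant factor.

\subsection{The Role of Randomized Decisions}

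Suppose the learner may return a \emph{mixture}, meaning a point of $\mathrm{conv}(\X)$, and competes with the best safe mixture. A thin slab then no longer isolates an arm, and the dependence on $m$ is quite different.

\begin{theorem}\label{thm:mix}
Consider instances in which $|\ip x\theta|$, $|\ip x{\mu_i}|$ and $|\gamma|$ are at most $1$ for all $x\in\X$ and all $i$. Let $m\ge1$ and $\eps\le1$.
\begin{enumerate}
\item[(a)] For every $\X$, a correct mixture can be found with probability $1-\delta$ using at most $C\,T\log^2T\cdot N_0(\X,\eps,\delta)$ pulls, where $T=\lceil3m\log(9/\eps)\rceil$.
\item[(b)] If $d\ge4L$ and $\eps\le c/\sqrt d$, then on some $\X$ of dimension at most $d$ this requires at least $c\min\{m,\sqrt{d/L}\}\cdot N_0(\X,\eps,\delta)$ pulls.
\end{enumerate}
\end{theorem}

\begin{remark}[Bounded Parameters]\label{rem:norm}
In \cite{camilleri}, arms and parameters have norm at most $1$. All our priors scale linearly with $\eps$. They therefore obey this normalization with probability $0.99$ once $\eps$ is small, and the proofs have that much slack. For Theorem~\ref{thm:main}, the required $\eps$ can be as small as about $1/|\X|$ in standard position. For the hard instances of Theorems~\ref{thm:price} and~\ref{thm:mix}, $\eps\le c/\sqrt d$ suffices.
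\end{remark}

\section{Related works}

\paragraph{Constrained Pure Exploration.}
Our model is that of \cite{camilleri}, with the same set used for measurements and decisions. Lindner et al.~\cite{lindner} treat known rewards, and Bian and Tan~\cite{bian} find the optimal fixed-budget error exponent. Carlsson et al.~\cite{carlsson} and Das et al.~\cite{das} study mixtures under known and unknown constraints, respectively. These works give instance-dependent bounds based on change of measure, which do not capture the factor $\log|\X|$. The price of safety in \cite{shang} concerns safety during exploration, which we do not require.

\paragraph{Adaptivity in Linear Bandits.}
The closest work is \cite{maiti}. It shows that, without constraints, fixed designs need $\Theta((w^2+dL)/\eps^2)$ samples. It also gives nearly matching adaptive lower bounds for balls, cubes, subsets of a fixed size and multi-task bandits. Lemma~\ref{lem:basic} restates two of its bounds in the form we need. The union of spheres in Appendix~\ref{app:price}, and the idea of screening the spheres by norm estimation, come from there too. Meisami~\cite{meisami} uses the moment matching of Cai and Low~\cite{cai} to show that estimating the optimal value is hard on the cube. That argument uses product structure, whereas Theorem~\ref{thm:main} lets the constraint supply the matching moments.

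\paragraph{Techniques.}
Isolating a solution by hashing is due to Valiant and Vazirani~\cite{vv}, and knapsacks were analyzed as hash functions by Impagliazzo and Naor~\cite{in}. Lemma~\ref{lem:hash} is a Fourier version of the leftover hash lemma. The use of many copies in Lemma~\ref{lem:coarse} is modeled on Nayak's bound for random access codes~\cite{nayak}. Complex interpolation has been used for extrapolation in population recovery~\cite{moitra}. Lemma~\ref{lem:bayes} is a Bayesian argument of a kind familiar in adaptive sensing~\cite{arias}. Theorem~\ref{thm:mix}(a) combines the center-of-gravity method with a Lagrangian reduction like that of~\cite{agarwal}.

\section{Conclusion}

On a fixed arm set, one safety constraint can cost a factor $\sqrt d$. On many arm sets it makes the union bound in \beside{} necessary up to logarithms. Two questions remain open.

\paragraph{A Full Characterization.}
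Our bounds are polynomially apart when $\kappa$ is polynomially small. We do not know whether $N_1=\widetilde\Theta(w^2/\eps^2)$ for every symmetric arm set at constant confidence. Nor do we know when Theorem~\ref{thm:main} persists for bounded parameters and $\eps=1/\mathrm{poly}(d)$.

\paragraph{Unknown Constraints.}
All our lower bounds hold when the constraints are known. It is open whether one unknown constraint can be polynomially harder than the worst known constraint on the same arm set.

\appendix

\section{Preliminaries}

\begin{lemma}[After \cite{maiti}]\label{lem:basic}
For every $\X$, $N_0\ge cdL/\eps^2$. If $\eps\le1/\sqrt d$, then
\[
N_m\le C\big(w^2+dL+d\log(m+1)\big)/\eps^2 .
\]
\end{lemma}

\begin{proof}
In standard position, $\lambda_G$ is supported on unit vectors. Draw $x\sim\lambda_G$, and compare $\theta=0$ with $\theta=11\eps x$. Let $\hat z$ be the output. Under $\theta=0$ we have $\E\ip x{\hat z}^2\le1/d$, so the event $\ip x{\hat z}\le0.9$ has probability at least $0.38$. Under $\theta=11\eps x$ it has probability at most $\delta$. The KL divergence from the first joint law of $x$ and the transcript to the second is at most $121\eps^2N/(2d)$. This gives the lower bound.

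For the upper bound, average $\lambda_G$ with a design of width at most $2w$. By Carath\'eodory's theorem, the resulting matrix is realized by a design $\lambda$ on at most $d^2\le d/\eps^2$ arms. Pull each arm $\lceil n\lambda_x\rceil$ times, with $n$ of the stated order. Each of the $m+1$ least-squares errors $\xi$ is Gaussian, with $\E\max_x\ip x{\pm\xi}\le 2w\sqrt{2/n}$ and $\E\ip x\xi^2\le2d/n$. By Gaussian concentration, all means are estimated within $\eps/2$ with probability $1-\delta$. Return the empirically best arm among those whose estimated constraint values are at most $\gamma+\eps/2$.
\end{proof}

\section{Proof of the Main Result}

We prove Theorem~\ref{thm:main} for $m=1$ with the constraint revealed. Repeating that constraint gives every $m\ge1$.

\paragraph{A note on constants.}
Put $\X$ in standard position and let $H=\log|\X|$. A volume bound gives $H\le d\Lambda$. Define
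\begin{gather*}
\omega=\frac{\wb}{\sqrt{2d}},\qquad p=\frac\kappa{64}=\frac{\omega^2}{32H},\qquad b=\sqrt{\frac{2H}p},\qquad r=\sqrt{\frac p{32}},\qquad \eta_0=\frac\Delta{\sqrt{2H}},\\
K=\Big\lceil\frac{C_1\Lambda^3}{p^4}\Big\rceil,\qquad \rho=\frac1{\sqrt{K-1}},\qquad R=\frac{\rho^2\omega^2}{1024},\qquad \sigma=\frac{48\eps}{\rho\omega},\qquad \eta=\frac{e^R}{|\X|},\qquad M=\frac\eps\eta .
\end{gather*}
The constant $C_1$ is fixed in Appendix~\ref{app:finish}. Before that point, no constant $c$ or $C$ depends on it. By Lemma~\ref{lem:basic} we may assume that $p^{14}H\ge C_2\Lambda^7$, where $C_2$ is chosen after $C_1$. Then
\begin{equation}\label{eq:large}
\omega^2/\Lambda,\qquad R/\Lambda,\qquad \rho^2p^3H/\Lambda^2,\qquad dp^9/\Lambda^4
\end{equation}
all exceed any constant we need. Also $\sigma\le\eps$ and $\eta\le\eta_0\le1$, and each of $1/p$, $b$, $R$, $1/\eta_0$ is at most $e^{C\Lambda}$.

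\subsection{Planting an Arm}

Call an arm \emph{light} if at most a fraction $q=p\eta_0/d^2$ of the arms lie within distance $r$ of it. Otherwise call it \emph{heavy}.

\begin{lemma}\label{lem:plant}
There is a law $\nu$ for $(x,W,Y)\in\X\times\R^d\times\R^d$ such that:
\begin{enumerate}
\item[(a)] almost surely $x$ is light, $|Y|\le b$ and $\ip xY\ge\omega/4$;
\item[(b)] the law of $(x,W)$ is at most $p^{-1}\,\mathrm{Unif}(\X)\otimes\cN$, and the law of $W+Y$ is at most $p^{-1}\cN$;
\item[(c)] $\E\ip zY^2\le3H/(pd)$ for every $z\in\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a law \emph{admissible} if
\[
(x,W)\sim\mathrm{Unif}(\X)\otimes\cN,\qquad W+Y\sim\cN,\qquad \E\ip xY\ge\omega,\qquad \E|Y|^2\le2H .
\]
Mixtures of admissible laws are admissible.

Fix a design $\lambda$ and let $S=(I+dA(\lambda))^{-1}$. The definition of $\wb$, applied to $(\lambda+\lambda_G)/2$, gives a coupling of a uniform $x$ and $G_1\sim\cN$ with $\E\ip x{S^{1/2}G_1}\ge\omega$. Given $x$, the density of $G_1$ with respect to $\cN$ is at most $e^H$.

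Talagrand's inequality~\cite{talagrand} says that a law $P$ can be coupled to $\cN$ with mean squared distance at most $2\,\mathrm{KL}(P\|\cN)$. Applying it given $x$, we obtain $W_1\sim\cN$, independent of $x$, with $\E|G_1-W_1|^2\le2H$. For an independent $G_2\sim\cN$, put
\[
W=S^{1/2}W_1+(I-S)^{1/2}G_2,\qquad Y=S^{1/2}(G_1-W_1).
\]
This law is admissible. Since $S^{1/2}A(\lambda)S^{1/2}\preceq I/d$, it has $\sum_z\lambda_z\E\ip zY^2\le2H/d$. As $\lambda$ was arbitrary, the separating hyperplane theorem in $\R^\X$ gives one admissible law with $\E\ip zY^2\le3H/d$ for all $z$.

Under this law, let $\mathcal E$ be the event in (a). A maximal set of heavy arms with pairwise distances greater than $2r$ has at most $1/q$ elements, and every heavy arm is within $2r$ of it. By the Gaussian maximal inequality and \eqref{eq:large},
\[
\E[\ip xY;\,x\text{ heavy}]=\E[\ip x{W+Y};\,x\text{ heavy}]\le\sqrt{2\log(1+1/q)}+2r\sqrt{2H}\le\omega/4 .
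\]
Also $\E[|Y|;\,|Y|>b]\le2H/b=\omega/4$. The rest of the complement of $\mathcal E$ contributes at most $\omega/4$ to $\E\ip xY$. Hence $\E[\ip xY;\mathcal E]\ge\omega/4$, and Cauchy--Schwarz gives $\P(\mathcal E)\ge\omega^2/(32H)=p$. Let $\nu$ be the law conditioned on $\mathcal E$.
\end{proof}

Draw $(x,W,Y)\sim\nu$ and independent $a,G'\sim\cN$, and set
\[
h=\rho(W+Y)+G' .
\]
The instance is \eqref{eq:instance} with $\beta=\ip ax+\xi$, where $\xi$ is independent noise. In the \emph{fine model}, $\xi$ has the uniform density $f$ on $[0,\eta]$. In the \emph{coarse model}, $\xi$ has density $\varphi_{\eta_0}$, where $\varphi_s$ is the Cauchy density of scale $s$. The fine model is our hard prior, and the coarse model is used only in the analysis.

\begin{lemma}\label{lem:isolate}
In the fine model, $x$ is safe, and with probability at least $0.9$ no other arm is correct.
\end{lemma}

\begin{proof}
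Let $s(z)=M(\beta-\ip az)$ be the slack of $z$. Its reward is $\gamma-s(z)+\sigma\ip zh$. We have $s(x)\in[0,\eps]$, so $x$ is safe. A correct $z$ has $s(z)\ge-\eps$ and reward at least that of $x$ minus $\eps$. Since $\sigma\le\eps$, these imply
\begin{equation}\label{eq:rival}
\ip zh\ge\ip xh-3\eps/\sigma=\ip xh-\rho\omega/16,\qquad |\ip a{z-x}|\le2\eta(1+|h|).
\end{equation}
By Lemma~\ref{lem:plant}(a,b), $\ip xh\ge3\rho\omega/16$ except with probability $e^{-R}/p$. Also $|h|\le20\sqrt{d/p}$ except with probability $0.01$. The expected number of arms with $\ip zh\ge\rho\omega/8$ is at most $|\X|e^{-4R}/p$.

The vector $a$ is independent of $(x,h)$. Given $(x,h)$, each $z\ne x$ therefore meets the second condition in \eqref{eq:rival} with probability at most $2\eta(1+|h|)/\Delta$. The total failure probability is at most $0.01+e^{-R+C\Lambda}\le0.1$.
\end{proof}

\subsection{The Likelihood Ratio}

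Fix a learner with budget $N$ that is told $(a,\beta)$. Given $(W,Y,a,\beta)$, let $P$ be the law of its transcript, including its internal randomness and its output. Let $Q$ be that law when $Y$ is replaced by $0$. Note that $Q$ depends only on $(W,a,\beta)$.

Under $Q$, the posterior of $G'$ is Gaussian, with some mean $\hat g$ and with covariance $I-B$, where
\[
B=I-\Big(I+\sigma^2\sum_{t\le N}x_tx_t^\top\Big)^{-1},\qquad 0\preceq B\preceq I,\qquad B\preceq\sigma^2\sum_{t\le N}x_tx_t^\top .
\]
Passing from $Q$ to $P$ shifts the prior of this Gaussian vector by $y=\rho Y$. Therefore
\begin{equation}\label{eq:lr}
\cL:=\frac{dP}{dQ}=\E_Q\big[e^{\ip y{G'}-|y|^2/2}\,\big|\,\text{transcript}\big]=\exp\big(\ip y{\hat g}-\tfrac12y^\top By\big).
\end{equation}
Under $P$, the shifted vector has posterior mean $\hat g+(I-B)y$ and prior mean $y$. So $\E_P\hat g=\E_PBy$. This identity, and Jensen's inequality in \eqref{eq:lr}, give respectively
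\begin{equation}\label{eq:kl}
\E_P\log\cL=\tfrac12\rho^2\,\E_PY^\top BY,\qquad \E_Q\cL^{-1}\le e^V,\quad\text{where }V=\rho^2b^2 .
\end{equation}

\subsection{The Coarse Model}

\begin{lemma}\label{lem:coarse}
In the coarse model,
\[
\E\,Y^\top BY\le CH\bigg(\frac\Lambda{pK}+p^{-5/4}\sqrt{\frac{\sigma^2N+1}d}\bigg).
\]
\end{lemma}

\begin{proof}
\emph{Removing the dependence on $h$.} Write $G=W+Y$. Let $G'_1,\dots,G'_K\sim\cN$ be jointly Gaussian, with pairwise cross-covariance $-\rho^2I$, and independent of everything else. Run the learner once for each $h_i=\rho G+G'_i$, using the same $(a,\beta)$ and independent noise. This produces matrices $B_1,\dots,B_K$. Each run on its own follows the coarse model.

Let $\P_0$ be the law of these runs when $G\sim\cN$, $a\sim\cN$ and $\beta\sim\varphi_1$ are independent. Put $u(x)=\varphi_{\eta_0}(\beta-\ip ax)/\varphi_1(\beta)$. By Lemma~\ref{lem:plant}(b) and convexity, the KL divergence of the actual law of $(G,a,\beta,B_1,\dots,B_K)$ from $\P_0$ is at most
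\[
\log(1/p)+\E\log u(x)\le\log\frac1{p\eta_0}+\E\log(1+\beta^2)\le C\Lambda .
\]
Under $\P_0$ the $h_i$ are independent. So, given $(a,\beta)$, the $B_i$ are i.i.d.\ with some mean $\bar B=\bar B(a,\beta)$.

For independent symmetric matrices $B_i$ and a fixed symmetric $B_0$, we have
\[
\E\tr\exp\Big(B_0+\sum_iB_i\Big)\le\tr\exp\Big(B_0+\sum_i\log\E e^{B_i}\Big),
\]
and $\log\E e^{B_i}\preceq(e-1)\E B_i$ when $0\preceq B_i\preceq I$ \cite{tropp}. Let $\psi$ be the positive part of the largest eigenvalue of $\sum_iB_i-2K\bar B$. Then $\E_0e^\psi\le d+1$. The Donsker--Varadhan inequality gives $\E\psi\le C\Lambda$ under the actual law. Averaging over the runs,
\begin{equation}\label{eq:copies}
\E\,Y^\top BY\le2\,\E\,Y^\top\bar BY+Cb^2\Lambda/K .
\end{equation}

\emph{Removing the dependence on $(a,\beta)$.} For fixed arms $x,x'$ we claim that
\begin{equation}\label{eq:pair}
\E_0\,u(x)u(x')\le C/\max\{\eta_0,|x-x'|\}.
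\end{equation}
Use $1+\beta^2\le1+2\ip ax^2+2(\beta-\ip ax)^2$ and integrate over $\beta$. This bounds the left side by
\[
2\eta_0+\pi\,\E\big[(1+2\ip ax^2)\,\varphi_{2\eta_0}(\ip a{x-x'})\big].
\]
The bound $C/\eta_0$ is now immediate. For $x\neq x'$, condition on $\zeta=\ip a{x-x'}/|x-x'|$. Then $\E[\ip ax^2\mid\zeta]\le1+\zeta^2$, and $(3+2\zeta^2)e^{-\zeta^2/2}$ is bounded. Integrating over $\zeta$ gives $C/|x-x'|$.

Let $F=\E_\nu YY^\top+(b/d)^2I$ and $F_u=\E_\nu[u(x)YY^\top]$, the latter being a function of $(a,\beta)$. By Cauchy--Schwarz for the Frobenius norm,
\[
(\E\,Y^\top\bar BY)^2=(\E_0\tr\bar BF_u)^2\le\E_0\|F^{1/4}\bar BF^{1/4}\|_F^2\cdot\E_0\|F^{-1/4}F_uF^{-1/4}\|_F^2 .
\]
Since $\bar B\preceq I$, the first factor is at most $\E_0\tr\bar BF$. By Lemma~\ref{lem:plant}(c), this is at most $3\sigma^2NH/(pd)+b^2/d$. The second factor equals
\[
\E_{\nu\otimes\nu}\big[(Y^\top F^{-1/2}Y')^2\;\E_0u(x)u(x')\big].
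\]
The square here has mean at most $b^2$ and never exceeds $b^2d^2$. Because $x$ is light, $|x-x'|\le r$ has probability at most $q/p=\eta_0/d^2$. So \eqref{eq:pair} bounds the second factor by $Cb^2/r$. Substituting in \eqref{eq:copies}, with the values of $b$ and $r$, proves the lemma.
\end{proof}

\subsection{From the Coarse Model to the Fine Model}

The de la Vall\'ee Poussin kernel $(\cos s-\cos2s)/(\pi s^2)$ has a Fourier transform that takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Dilate it to scale $\eta_0$, keeping its integral equal to $1$, and convolve with $f$. Call the result $f_0$. Then $\int f_0=1$, and $|f_0|\le C\varphi_{\eta_0}$ because $\eta\le\eta_0$. The Fourier transform of $f-f_0$ vanishes on $[-1/\eta_0,1/\eta_0]$, and its modulus is at most that of the transform of $f$.

\begin{lemma}\label{lem:hash}
Let $(v_z)_{z\in\X}$ be fixed vectors in a Euclidean space, with $|v_z|\le1/|\X|$. Then
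\[
\E_a\int\Big|\sum_z(f-f_0)(\beta-\ip az)\,v_z\Big|\,d\beta\le Ce^{-R/3}.
\]
\end{lemma}

\begin{proof}
For $|t|\ge1/\eta_0$,
\[
\E_a\Big|\sum_ze^{it\ip az}v_z\Big|^2=\sum_{z,z'}\ip{v_z}{v_{z'}}e^{-t^2|z-z'|^2/2}\le\frac1{|\X|}+e^{-t^2\Delta^2/2}\le\frac2{|\X|}.
\]
By Plancherel's theorem and $\int f^2=1/\eta$, the expected squared $L^2$ norm of the integrand is at most $2/(\eta|\X|)=2e^{-R}$. On $|\beta|\le e^{R/3}$, apply Cauchy--Schwarz. The remaining $\beta$ contribute at most $Ce^{-R/3}$, by the tails of the Gaussian and Cauchy laws.
\end{proof}

\begin{lemma}\label{lem:transfer}
There is a number $J$ with $\max\{2,\,c\rho^2p^3H/\Lambda^2\}\le J\le R/10$ such that
\[
\E_{\rm fine}\,\cL^{-1/J}\ \ge\ 0.95-\frac{C\rho^2}J\,\E_{\rm coarse}\,Y^\top BY .
\]
\end{lemma}

\begin{proof}
For complex $\alpha$ with $0\le\operatorname{Re}\alpha\le1$, define
\[
\Phi(\alpha)=\E_{\nu,a}\int(f-f_0)(\beta-\ip ax)\;\E_Q\cL^\alpha\;d\beta .
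\]
On this strip $|\E_Q\cL^\alpha|\le1$. So $\Phi$ is continuous, analytic in the interior, and bounded by a constant $C_3\ge1$. Let $D=\lfloor R/(C_4\Lambda)\rfloor$ for a large constant $C_4$, and let $t_0=D/(3e^2V)$. We have $2\le D\le R\le V$.

\emph{$\Phi$ is small on a boundary segment.} For real $|t|\le t_0$, expand $\cL^{it}=e^{it\log\cL}$ to degree $D-1$. The remainder is at most $|t\log\cL|^D/D!$. By \eqref{eq:kl}, $\E_Qe^{|\log\cL|}\le1+e^V$. Since $(\log s)^D$ is concave for $s\ge e^D$,
\[
\E_Q|\log\cL|^D\le\big(\log(e^D+1+e^V)\big)^D\le(3V)^D .
\]
The remainder therefore contributes at most $Ce^{-D}$ to $\Phi(it)$.

For the term of degree $j<D$, use \eqref{eq:lr} to write $\log\cL=\ip{\tilde Y}Z$, where $\tilde Y=(Y,YY^\top)$ and $Z=(\rho\hat g,-\rho^2B/2)$. Then
\[
\E_Q(\log\cL)^j=\ip{\tilde Y^{\otimes j}}{\E_QZ^{\otimes j}} .
\]
The second tensor depends only on $(W,a,\beta)$. Both tensors have norm at most $e^{C\Lambda j}$, because $|Y|\le b$, $\|B\|_F\le\sqrt d$ and $\E_Q|\hat g|^j\le\E|G'|^j\le(d+j)^{j/2}$.

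For each $W$, let $v_z$ be $\E_\nu[\tilde Y^{\otimes j}\mid x=z,W]$ multiplied by the density of $(x,W)$ at $(z,W)$ with respect to counting measure times $\cN$. These vectors do not depend on $(a,\beta)$, and $|v_z|\le e^{C\Lambda j}/(p|\X|)$. Apply Lemma~\ref{lem:hash} and integrate over $W\sim\cN$. The term of degree $j$ contributes at most $Ce^{C\Lambda j-R/3}/(p\,j!)$. For large $C_4$, these terms sum to at most $e^{-D}$. Since $D$ is large by \eqref{eq:large},
\[
|\Phi(it)|\le e^{-D/2}\qquad\text{for }|t|\le t_0 .
\]

\emph{Crossing the strip.} We use Hirschman's form of the three-lines lemma~\cite{grafakos}. If $\Psi$ is continuous on the strip, analytic inside it and bounded by $1$, then for $0<\alpha<1$,
\[
\log|\Psi(\alpha)|\le\int_\R\frac{\sin\pi\alpha}{2(\cosh\pi t-\cos\pi\alpha)}\log|\Psi(it)|\,dt .
\]
At $\alpha=1-1/J$ with $J\ge2$, the kernel is at least $1/(13J)$ on $[-1,1]$. Taking $\Psi=\Phi/C_3$ gives
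\[
|\Phi(1-1/J)|\le C_3\,e^{-Dt_0/(13J)} .
\]
Choose $J=cDt_0$, with $c\le1/10$ small enough that this is at most $0.05$. Then $J\le R/10$ and $J\asymp R^2/(\Lambda^2V)\asymp\rho^2p^3H/\Lambda^2$. In particular $J\ge2$ by \eqref{eq:large}.

\emph{Comparing the two terms.} We have $\E_Q\cL^{1-1/J}=\E_P\cL^{-1/J}$, so the $f$ term of $\Phi(1-1/J)$ is $\E_{\rm fine}\cL^{-1/J}$. Moreover,
\[
0\le1-\E_P\cL^{-1/J}\le J^{-1}\,\E_P\log\cL .
\]
By $\int f_0=1$, $|f_0|\le C\varphi_{\eta_0}$ and \eqref{eq:kl}, the $f_0$ term is at least $1-C\rho^2J^{-1}\E_{\rm coarse}Y^\top BY$.
\end{proof}

\subsection{Completing the Proof}\label{app:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:coarse} and~\ref{lem:transfer} give
\[
\E_{\rm fine}\cL^{-1/J}\ge0.95-\frac{C\Lambda^3}{p^4K}-\frac{C\Lambda^2}{p^{17/4}}\sqrt{\frac{\sigma^2N+1}d}.
\]
Choose $C_1$ so that the second term is at most $0.02$. Then $\sigma^2\le C\eps^2\Lambda^3/(p^5H)$. Suppose that $N\le cp^{14}dH/(\Lambda^7\eps^2)$ for a small enough $c$. By \eqref{eq:large}, the last term is also at most $0.02$.

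Work now in the fine model, where $\E\cL^{-1/J}\ge0.9$. Since $J\ge2$, we have $\E\cL^{-2/J}\le1$. Cauchy--Schwarz and $J\le R/10$ give
\[
0.9\le\P(\cL\le e^{R/2})^{1/2}+e^{-5}.
\]
Hence $\P(\cL>e^{R/2})\le0.21$.

The density of $(x,W,a,\beta)$ with respect to counting measure times $\cN\otimes\cN$ times Lebesgue measure is at most $1/(p|\X|\eta)=e^{-R}/p$. If the transcript is drawn from $Q$, the output $\hat z$ is independent of $x$ given $(W,a,\beta)$. The event $\{\hat z=x,\ |\beta|\le10\}$ then has probability at most $20e^{-R}/p$. Changing measure back to $P$,
\[
\P(\hat z=x)\le0.21+\P(|\beta|>10)+20e^{-R/2}/p<0.3 .
\]
By Lemma~\ref{lem:isolate}, a learner that is correct with probability $0.9$ on every instance has $\P(\hat z=x)\ge0.81$. So no such learner has budget $N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Choose coordinates in which the uniform design has $A=I$. The group then acts orthogonally, so $x(g)=\arg\max_x\ip xg$ is uniform on $\X$. The matrix $\Gamma=\E\,x(g)g^\top$ commutes with the group. It is positive semidefinite, being the Hessian at $0$ of the convex function $y\mapsto\E\max_x\ip x{y+g}$.

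Averaging any $A(\lambda)$ over the group gives $I$, so $\tr\Gamma A(\lambda)=\tr\Gamma$. Since $A^{-1/2}\succeq(3I-A)/2$,
\[
\E\ip{x(g)}{A(\lambda)^{-1/2}g}=\tr\Gamma A(\lambda)^{-1/2}\ge\tr\Gamma=\E\max_x\ip xg\ge w .
\]
Thus $\wb=w=\tr\Gamma$. The two bounds follow from Theorem~\ref{thm:main}, Lemma~\ref{lem:basic}, and the inequality $w^2\ge cd$ from \cite{maiti}.
\end{proof}

\section{The Price of Safety}\label{app:price}

\subsection{Arm Sets That Are Easy Without Constraints}

Let
\[
U=\{v/|v|:\ v\in\mathbb Z^n,\ 0<|v|\le2n\}.
\]
This set is invariant under signed permutations. It contains the basis vectors and $\{\pm1/\sqrt n\}^n$. Rounding $nu$ shows that every unit vector $u$ is within $1/\sqrt n$ of $U$. Write $\mathrm{val}(\vartheta)=\max_{u\in U}\ip u\vartheta$, so that $0\le|\vartheta|-\mathrm{val}(\vartheta)\le|\vartheta|/(2n)$. We first adapt the norm estimator of \cite{maiti} to $U$.

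\begin{lemma}\label{lem:value}
Let $\zeta\le1/\sqrt n$ and $\delta'\le1/2$. For every $\vartheta$, one can estimate $\mathrm{val}(\vartheta)$ within $\zeta$, with probability $1-\delta'$, from $Cn\log(1/\delta')/\zeta^2$ pulls in $U$.
\end{lemma}

\begin{proof}
By rescaling $\zeta$ and taking medians, it suffices to get error $C\zeta$ with probability $0.8$. Let $y=|\vartheta|/\zeta$.

For $s\le300n^2$, draw $s$ random vectors from $\{\pm1/\sqrt n\}^n$. Pull each $\lceil n/(s\zeta^2)\rceil$ times and multiply its average by $\sqrt n/\zeta$. This costs at most $Cn/\zeta^2$ pulls. The results are i.i.d., with second moment $y^2+s'$ for a known $s'\le s$, and fourth moment at most $3(y^2+s')^2$. Let $E_s$ be their mean square minus $s'$. By Chebyshev's inequality, with probability $0.92$,
\[
|E_s-y^2|\le5(y^2+s)/\sqrt s .
\]
First compute $s_1=E_{100}+100$, which then lies between $\frac12(y^2+100)$ and $\frac32(y^2+100)$.

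If $s_1\le300n^2$, take $s=\lceil\max\{s_1,1\}\rceil$ and return $\zeta\sqrt{\max\{E_s,0\}}$ from fresh samples. Here $|E_s-y^2|\le C(y+1)$, so the output is within $C\zeta$ of $|\vartheta|$. Also $y\le25n$, so $|\vartheta|$ is within $13\zeta$ of $\mathrm{val}(\vartheta)$.

Otherwise $y\ge10n$. Pull each basis vector $\lceil\zeta^{-2}\rceil$ times to get an estimate $\vartheta+\xi$, and return $\mathrm{val}(\vartheta+\xi)$. With probability $0.92$, both $|\xi|\le5\zeta\sqrt n$ and $|\ip\xi{\vartheta/|\vartheta|}|\le5\zeta$. The maximizers in $U$ for $\vartheta$ and for $\vartheta+\xi$ are then within $1/\sqrt n+2|\xi|/|\vartheta|\le2/\sqrt n$ of $\vartheta/|\vartheta|$. So the error is at most $15\zeta$.
\end{proof}

View $\R^{kn}$ as $k$ blocks of size $n$, and let $U_j$ be the copy of $U$ in block $j$. Define $\X^\circ_{k,n}=\bigcup_jU_j$. Define $\X_{k,n}\subset\R^{kn}\times\R^k\times\R$ to consist of
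\begin{itemize}
\item the \emph{outer arms} $(u,e_j,\pm1)$, for $j\le k$ and $u\in U_j$;
\item the \emph{inner arms} $(y,k^{-1}\mathbf 1,0)$, for $y\in\{\pm1/(k\sqrt n)\}^{kn}$.
\end{itemize}
Every inner arm is an average of $2k$ outer arms.

\begin{lemma}\label{lem:easy}
For $\eps\le1/\sqrt n$, both $\X^\circ_{k,n}$ and $\X_{k,n}$ satisfy $N_0\le C(knL+n^2)/\eps^2$.
\end{lemma}

\begin{proof}
We treat $\X_{k,n}$. For $\X^\circ_{k,n}$, omit the extra coordinates. Write $\theta=(\vartheta_1,\dots,\vartheta_k,b_1,\dots,b_k,t)$. The optimal reward is $\max_j(\mathrm{val}(\vartheta_j)+b_j)+|t|$. Half the sum or difference of two outer pulls gives an observation of $\ip u{\vartheta_j}$, of $b_j$ or of $t$. Its variance is $1/2$, and we add noise to make it $1$. So Lemma~\ref{lem:value} lets us estimate the block values $\mathrm{val}(\vartheta_j)+b_j$.

Apply median elimination~\cite{evendar} to the blocks. In round $i\ge1$, estimate each surviving value within $\eps_i=(3/4)^i\eps/18$, with failure probability $\delta_i=2^{-i}\delta/9$. Keep the top half, rounded up. The best surviving value drops by more than $2\eps_i$ only if the best block, or at least half of the blocks, are misestimated. This has probability at most $3\delta_i$. The last block is therefore $\eps/3$-optimal with probability $1-\delta/3$. The cost is at most
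\[
\frac{Ckn}{\eps^2}\sum_i(8/9)^i(i+L)\le\frac{CknL}{\eps^2}.
\]
Finally, use $Cn(n+L)/\eps^2$ pulls to estimate $t$ and this block's $\vartheta_j$ within Euclidean distance $\eps/6$, with failure probability $\delta/3$. Return the empirically best outer arm of the block.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spheres}]
Take $\X=\X^\circ_{n,n}$ with $d=n^2$. It is in standard position, with $\log|\X|\le Cn\log n$. Two non-parallel integer vectors span area at least $1$, so $\Delta\ge1/(4n^2)$.

Counting integer points in $[-2\sqrt n,2\sqrt n]^n$ gives $|U|\ge n^{n/2}$. An element $u\in U$ with $\|u\|_1\le\sqrt n/50$ comes from an integer vector of $\ell_1$ norm at most $n^{3/2}/25$. There are at most $(2e(\sqrt n/25+1))^n$ of these, which is less than $|U|/2$ for large $n$. Hence a uniform $u\in U$ has $\E\|u\|_1\ge c\sqrt n$.

Draw a uniform arm and replace the signs of its coordinates by those of $g$. The result $x$ is uniform, and $\E\,xg^\top=sI$ with $s\ge cn^{-3/2}$. Every design has $\tr A=1$, so $\tr A^{-1/2}\ge d^{3/2}$. Thus $\wb^2\ge cn^3$ and $\kappa\ge c/\log d$. Now apply Lemma~\ref{lem:easy} and Theorem~\ref{thm:main}, whose bound equals $c\kappa^{13}\wb^2/(\Lambda^7\eps^2)$.
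\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

The next lemma applies whether the answers are arms or mixtures.

\begin{lemma}\label{lem:bayes}
Let $\Pi$ be a linear map with $|\Pi x|\le1$ on $\X$. Fix the constraints, a vector $\theta_0$ and numbers $\tau,\varrho>0$. Let $\theta=\theta_0+(\eps/\tau)\Pi^\top g$, with $g\sim\cN$. Suppose that, with probability at least $2/3$, every correct answer $z$ satisfies
\begin{equation}\label{eq:good}
|\Pi z|\le\varrho\qquad\text{and}\qquad\ip g{\Pi z}\ge\tau .
\end{equation}
Then a learner that is correct with probability $0.9$ on those instances has $N\ge\tau^4/(10\varrho^2\eps^2)$.
\end{lemma}

\begin{proof}
The posterior of $g$ is Gaussian, with some mean $\hat g$ and with covariance
\[
\Sigma=\Big(I+(\eps/\tau)^2\sum_t\Pi x_tx_t^\top\Pi^\top\Big)^{-1}.
\]
So $\E|\hat g|^2=\E\tr(I-\Sigma)\le\eps^2N/\tau^2$. If $N$ is smaller than claimed, then $|\hat g|<\tau/\varrho$ with probability at least $0.9$. Given the transcript, $\ip{g-\hat g}{\Pi\hat z}\le0$ with probability at least $1/2$. When both events occur, $\hat z$ violates \eqref{eq:good}, and this has probability at least $0.45$. But $\hat z$ satisfies \eqref{eq:good} with probability at least $0.6$, a contradiction.
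\end{proof}

\begin{lemma}\label{lem:hard}
On $\X_{k,n}$, finding a correct arm under one constraint requires $ckn^2/\eps^2$ pulls. So does finding a correct mixture under $k$ constraints.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $\R^{kn}$, and take $\tau=\sqrt n/200$ and $\varrho=2/\sqrt k$. By Markov's inequality, at least half of the $|g_i|$ exceed $1/50$ with probability $0.968$, and $|g|\le4\sqrt{kn}$ with probability $15/16$. Assume both events, which has probability at least $0.9$. The best inner arm then has $\ip gy=\|g\|_1/(k\sqrt n)\ge2\tau$.

\emph{Arms.} Let $e$ be the last basis vector, and take $\mu=2\eps e$, $\gamma=0$ and $\theta_0=802\eps\sqrt k\,e$. Inner arms are safe, so $\mathrm{OPT}\ge2\eps$. Outer arms ending in $+1$ violate the constraint by $2\eps$, and those ending in $-1$ have negative reward. So every correct arm is inner and satisfies \eqref{eq:good}.

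\emph{Mixtures.} Take $\theta_0=0$ and $\gamma=\eps$. Let $\pi_j(z)$ be the $j$th middle coordinate of $z$, and impose $\eps k\,\pi_j(z)\le\gamma$ for each $j\le k$. Inner arms are safe, and a correct mixture has $\pi_j\le2/k$. For every arm, and hence every mixture, block $j$ has norm at most $\pi_j$. So \eqref{eq:good} holds again.

In both cases Lemma~\ref{lem:bayes} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\emph{Lower bound.} If $d<4L$, use $N_m\ge N_0$. Otherwise take an integer $1\le k\le\sqrt{d/(4L)}$ and let $n=\lceil kL\rceil$. Then $\X_{k,n}$ has dimension $k(n+1)+1\le d$. By Lemma~\ref{lem:easy}, $N_0\le Cn^2/\eps^2$. By Lemma~\ref{lem:hard}, with its known constraint repeated, $N_m\ge ckN_0$. Take $k$ as large as allowed.

\emph{Upper bound.} It suffices to bound the ratio by $C(1+\sqrt{d/L}+\log(m+1)/L)$ when $\X$ has dimension exactly $d$. In standard position let $\ell=\E\max_x\ip xg$, so that $w^2\le d\ell^2$. We show that $N_0\ge c\ell^4/\eps^2$ by projecting to about $\ell^2$ dimensions, as in the Dvoretzky--Milman theorem. By Lemma~\ref{lem:basic} we may assume $\ell\ge10$.

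Let $\mathbf G$ be an $s\times d$ standard Gaussian matrix, with $s=\lceil\ell^2\rceil$. Chevet's inequality~\cite{vershynin} gives
\[
\E\max_x|\mathbf Gx|\le C(\sqrt s+\ell)\le C_5\ell .
\]
For an independent $g\sim\cN$ in $\R^s$, the vector $\mathbf G^\top g/|g|$ is standard Gaussian. Its maximum over $\X$ has mean $\ell$ and variance at most $1$. Applying Chebyshev's inequality to this maximum and to $|g|^2$,
\[
\P\big(\max_x\ip g{\mathbf Gx}<\ell^2/4\big)\le0.08 .
\]
By Markov's inequality, some fixed $\mathbf G$ has $\max_x|\mathbf Gx|\le2C_5\ell$ and makes this probability over $g$ at most $1/4$. Apply Lemma~\ref{lem:bayes} with $\Pi=\mathbf G/(2C_5\ell)$, $\theta_0=0$, $\varrho=1$ and $\tau=\ell/(16C_5)$. This gives $N_0\ge c\ell^4/\eps^2$.

The geometric mean of this bound and $N_0\ge cdL/\eps^2$ is
\[
N_0\ge c\,\ell^2\sqrt{dL}/\eps^2\ge c\,w^2\sqrt{L/d}/\eps^2 .
\]
Comparing with the upper bound in Lemma~\ref{lem:basic} finishes the proof.
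\end{proof}

\section{Randomized Decisions}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
For (b), use Lemmas~\ref{lem:easy} and~\ref{lem:hard} with $k=\min\{m,\lfloor\sqrt{d/(4L)}\rfloor\}$ and $n=\lceil kL\rceil$. On the event used in Lemma~\ref{lem:hard}, all means are at most $Ck\eps\le1$ in absolute value.

For (a), let $\zeta=\eps/9$ and
\[
a(x)=\big(\ip x\theta,\ \gamma-\ip x{\mu_1},\ \dots,\ \gamma-\ip x{\mu_m}\big)\in[-2,2]^{m+1}.
\]
Let $e_0$ be the basis vector of the reward coordinate. Let $\mathcal P_1$ be the probability simplex in $\R^{m+1}$, and let $v_0=1$. In step $t=1,\dots,T$, let $p_t$ be the centroid of $\mathcal P_t$. Find an arm $x_t$ and an estimate $\hat a_t\in[-2,2]^{m+1}$ with
\begin{equation}\label{eq:oracle}
\ip{p_t}{a(x_t)}\ge\max_x\ip{p_t}{a(x)}-\zeta,\qquad\|\hat a_t-a(x_t)\|_\infty\le\zeta .
\end{equation}
Let $v_t$ be the largest $v\le v_{t-1}$ with $\ip{p_t}{\hat a_t-ve_0}\ge-2\zeta$, and set
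\[
\mathcal P_{t+1}=\{p\in\mathcal P_t:\ \ip p{\hat a_t-v_te_0}<-2\zeta\}.
\]
If this set has zero volume, stop early and let $T$ denote the last step.

\emph{Cost.} Combining the observations with the weights $p_t$, and adding noise to make the variance $1$, turns the first part of \eqref{eq:oracle} into an unconstrained problem. Averaging $27^2$ pulls at a time solves it to accuracy $\zeta/3$, with failure probability $\delta$, in $27^2N_0(\X,\eps,\delta)$ pulls. Repeat this $O(\log T)$ times, so that some run succeeds with probability $1-\delta/(2T)$. Estimate $a(x)$ within $\zeta/3$ for each candidate, and keep the empirically best. Each estimate takes $C\log(T/\delta)/\eps^2\le CN_0\log T$ pulls, by Lemma~\ref{lem:basic}. So \eqref{eq:oracle} holds in all steps with probability $1-\delta$, at the stated total cost.

\emph{Correctness.} The best safe mixture and \eqref{eq:oracle} give $\ip{p_t}{\hat a_t-\mathrm{OPT}\,e_0}\ge-2\zeta$. By induction, $v_t$ exists and lies in $[\mathrm{OPT},1]$.

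The convex set $\mathcal P_{t+1}$ omits the centroid of $\mathcal P_t$. By Gr\"unbaum's inequality~\cite{grunbaum}, it has at most a fraction $1-1/e$ of the volume. Hence $\mathrm{vol}(\mathcal P_{T+1})<\zeta^m\,\mathrm{vol}(\mathcal P_1)$.

For any $p\in\mathcal P_1$, the set $(1-\zeta)p+\zeta\mathcal P_1$ therefore contains a point $p'$ that was removed in some step $t$. We have $\|p-p'\|_1\le2\zeta$, $\|\hat a_t-v_te_0\|_\infty\le3$ and $v_t\ge\mathrm{OPT}$. It follows that
\[
\ip p{\hat a_t-\mathrm{OPT}\,e_0}\ge-8\zeta .
\]
The same holds with $v_T$ in place of $\mathrm{OPT}$, since $v_t\ge v_T$. By the minimax theorem, some convex combination of the $\hat a_t$ is at least $v_Te_0-8\zeta\mathbf 1$ in every coordinate, and the learner can compute it. The corresponding mixture of the $x_t$ has reward at least $\mathrm{OPT}-\eps$ and violates each constraint by at most $\eps$.
\end{proof}

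\end{document}
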